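\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bc}{\bm{c}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bzeta}{\bm{\zeta}}
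\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\xopt}{\bm{x}^{\mathsf{opt}}}
\newcommand{\fopt}{f^{\mathsf{opt}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tg}{\widetilde{\nabla}}
\newcommand{\alg}{\texttt{Spectral-DANE}}

\title{Communication-Efficient Optimization in Networks\\ by Adapting to the Spectrum of Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents in a network wish to minimize the average of their $\sigma$-strongly convex losses, whose Hessians deviate from the average by at most $\beta$. Li, Cen, Chen and Chi showed that \texttt{Network-DANE} does so in $O(\kappa(1+\beta/\sigma)\log(1/\varepsilon))$ iterations, where $\kappa$ is the condition number. Accelerated methods have since reached $O(\sqrt{1+\beta/\sigma}\log(1/\varepsilon))$, which matches the known lower bounds in terms of $\beta$. These rates are set by the single direction in which the agents differ most.

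We prove a bound that depends on the whole spectrum of the heterogeneity. Let $\omega_k\le\beta$ be the heterogeneity that remains after the worst $k$ directions are deleted. Under the same assumptions on the losses and with messages of the same size, our algorithm takes
\[
O\Big(\min_{k\ge0}\Big\{k\log(2+\beta/\sigma)+\sqrt{1+\omega_k/\sigma}\Big\}\log(1/\varepsilon)\Big)
\]
iterations, without knowing $k$, $\omega_k$, $\beta$ or the directions. The choice $k=0$ is the accelerated rate. Bounds of this type are classical for conjugate gradients on quadratics. Ours holds for all smooth strongly convex losses, with no continuity assumption on the Hessians. For regularized logistic regression with bounded features and arbitrarily partitioned data, the algorithm lowers the number of rounds from order $\sigma^{-1/2}$ to order $\sigma^{-1/3}$, in every dimension. For every spectral profile, the bound is optimal among span algorithms on a path, up to logarithmic factors. For quadratic losses, a variant outside the span model also improves the dependence on the network.
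\end{abstract}

\section{Introduction}

When training data are spread over a network of agents, communication is often the most expensive part of empirical risk minimization. It can be reduced when the agents hold similar data, because an agent's own loss is then a good model of the global loss. DANE \cite{SSZ14} exploits this in the presence of a parameter server. Li, Cen, Chen and Chi \cite{LCCC20} carried the idea over to networks in which agents talk only to their neighbors.

Their analysis of \texttt{Network-DANE} measures similarity by one number, the largest spectral-norm distance $\beta$ between a local Hessian and the global one. For $\sigma$-strongly convex losses with condition number $\kappa$, halving the error takes $O(\kappa(1+\beta/\sigma))$ iterations, or $O(1+\beta^2/\sigma^2)$ iterations if the losses are quadratic. Later work reduced both counts to $O(\sqrt{1+\beta/\sigma})$ \cite{KBB22,TJRS25}, and there are matching lower bounds for span algorithms \cite{AS15,TSCG22}.

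In those lower bounds the agents differ by $\beta$ in many directions at once. Often they differ much in only a few directions, or by amounts that decay with the spectrum of the features. On quadratics, conjugate gradients pays additively for a few outlying eigenvalues and then converges at the rate set by the rest \cite{AL86}. That argument rests on polynomials of a fixed matrix, so it does not apply when the Hessian varies from point to point. This paper shows that its conclusion nevertheless holds for general strongly convex losses.

\subsection{Our Contributions}

\paragraph{Algorithmic developments.}
We propose \alg. One agent solves a DANE subproblem in a variable metric, and the network supplies global gradients, either by gossip with gradient tracking or along a spanning tree. Each iteration has one of three outcomes: it decreases the loss, it stretches the metric along a direction of heterogeneity, or it cuts a polyhedron that guides the search. The center of this polyhedron under a Gaussian measure replaces the momentum variable of accelerated methods. It acts like a center-of-gravity method in the few bad directions and like momentum in the others, without having to tell them apart.

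\paragraph{Performance analysis.}
We attach to the losses a sequence of widths $\beta\ge\omega_0\ge\omega_1\ge\cdots$. The main result, Theorem~\ref{thm:main}, bounds the number of iterations by $O(\Gamma\log(1/\varepsilon))$, where
\[
\Gamma=\inf_{\lambda\ge\sigma}\Big\{\sqrt{\lambda/\sigma}+\sum_{k:\,\omega_k>\lambda}\log(e\omega_k/\lambda)\Big\}\le\sqrt{1+\beta/\sigma}.
\]
No assumption on the losses is added to those of \cite{LCCC20}. If the agents differ in only $k$ directions, the dependence on $\beta/\sigma$ becomes logarithmic. If $\omega_k\le b(k+1)^{-a}$, the exponent $1/2$ becomes $1/(2+a)$. For generalized linear models, a suitable choice of the local model always gives $a=1$. Theorem~\ref{thm:lower} is a lower bound for span algorithms that matches these rates up to logarithmic factors. Theorem~\ref{thm:sketch} goes below that lower bound on quadratics by leaving the span model. Table~\ref{tab:summary} compares the rates.

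The results have two limitations. First, if the spectrum is flat we only recover the accelerated rate, as the lower bounds require. Second, our algorithm singles out one agent, which does more computation than the others. As a result, its gossip implementation has a factor $\log(n\kappa)$, with $n$ the number of agents, where \cite{LCCC20,TJRS25} have $\log\kappa$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
Algorithm & Communication rounds, divided by $\log(1/\varepsilon)$ & Losses\\ \hline\hline
\texttt{Network-DANE} \cite{LCCC20} & $\sqrt\chi\log\kappa\cdot(1+\beta^2/\sigma^2)$ & Quadratic\\ \hline
\texttt{Network-DANE} \cite{LCCC20} & $\sqrt\chi\log\kappa\cdot\kappa(1+\beta/\sigma)$ & Strongly convex\\ \hline
Accelerated-SPDO \cite{TJRS25} & $\sqrt\chi\log\kappa\cdot\sqrt{1+\beta/\sigma}$ & Strongly convex\\ \hline
Sliding \cite{KBB22} on a tree & $D\sqrt{1+\beta/\sigma}$ & Strongly convex\\ \hline\hline
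Corollary~\ref{cor:outliers} & $\Lambda\cdot\min_k\{k\log(2+\beta/\sigma)+\sqrt{1+\omega_k/\sigma}\}$ & Strongly convex\\ \hline
Corollary~\ref{cor:decay} & $\Lambda\cdot(1+\bar\kappa)^{1/3}$ & Generalized linear\\ \hline
Theorem~\ref{thm:sketch} (in expectation) & $D+(D^2\bar\kappa)^{1/3}$ & Ridge regression\\ \hline
\end{tabular}
\caption{Upper bounds, up to absolute constants. Here $D$ is the diameter, $\chi=1/(1-\alpha_0)$ for a symmetric mixing matrix with mixing rate $\alpha_0$, and $\bar\kappa$ is the mean squared feature norm divided by $\sigma$. The factor $\Lambda$ is $\sqrt\chi\log(n\kappa)$ with gossip and $D=O(\sqrt\chi\log n)$ with a spanning tree.}
\label{tab:summary}
\end{table}

\subsection{Related Work}

SONATA \cite{SSD22} attains a rate linear in $\beta/\sigma$ over networks, and its accelerated version \cite{TSCG22} attains $\sqrt{\beta/\sigma}$ up to logarithmic factors. Kovalev et al.\ \cite{KBB22} removed these factors when a server is present. The best network bound we know of is that of Takezawa et al.\ \cite{TJRS25}. It also allows $\beta$ to be replaced by a mean-square deviation, a refinement that we do not pursue. Recent papers vary the geometry of the sliding method \cite{DNOG26} or bring quasi-Newton updates to distributed variational inequalities \cite{OMG26}. Running a server-based method on a spanning tree is discussed in \cite{SBB17}.

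For quadratics, spectrum-dependent bounds go back at least to \cite{AL86}. Liu et al.\ \cite{LZX23} obtain the exponent $1/3$ for quadratics with bounded trace, and treat other functions under a Lipschitz condition on the Hessian. Low-rank structure is also used in \cite{KOS25} to solve matrix games with fewer matrix-vector products. When a low-dimensional block of variables is known in advance, one can nest an accelerated method inside a cutting-plane method \cite{GAG21}, which gives the \emph{product} of the two complexities. Bubeck and Lee \cite{BL16} combine first-order steps with cutting-plane centers. We are not aware of an earlier \emph{additive} bound for general smooth convex functions, even on a single machine.

The components of our algorithm are borrowed. The subproblem is that of DANE. Its acceptance test is the relative-error criterion of Monteiro and Svaiter \cite{MS13}, used under similarity in \cite{KBB22}. Updating a matrix when such a test fails is an idea of \cite{JJM23}, and our update is the space dilation of Shor's $r$-algorithm \cite{Sho85}. The alternative between a large decrease and a useful cut underlies the accounts of acceleration in \cite{AO17,BLS15}. Cutting at a center of gravity is due to Levin and Newman \cite{Lev65,New65}, and centers of log-concave measures are used for learning halfspaces in \cite{GNT04}. Each epoch ends with an accuracy certificate in the sense of \cite{NOR10}. What is new is their combination, and an analysis in which one determinant controls both the number of dilations and the number of cuts.

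\paragraph{Paper organization and notations.}
Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:main} presents the algorithm and its guarantees. Section~\ref{sec:span} gives the lower bound and the variant for quadratics. All proofs are in the appendix. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\bv\|_{\bP}^2=\bv^\top\bP\bv$, and $\lambda_k(\bB)$ for the $k$th largest eigenvalue of $\bB$. Logarithms are natural unless a base is shown.

\section{Problem Formulation and Preliminaries}\label{sec:setup}

\subsection{Network-Distributed Optimization}

There are $n\ge2$ agents on the vertices of a connected undirected graph of diameter $D$. Agent $j$ knows a loss $f_j:\RR^d\to\RR$. The task is to find the minimizer $\xopt$ of
\[
f(\bx)=\frac1n\sum_{j=1}^nf_j(\bx),
\]
whose minimum value we denote by $\fopt$. In one \emph{communication round}, each agent may send one vector in $\RR^d$ to each neighbor. As in the analysis of \texttt{Network-DANE}, local subproblems are solved exactly and only rounds are counted. Agent~$1$, which can be any agent, is called the \emph{leader}.

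\subsection{Preliminaries}

\paragraph{Mixing.}
A mixing matrix $\bW$ has $w_{ij}=0$ for distinct non-adjacent $i,j$, has all row and column sums equal to one, and has mixing rate $\alpha_0=\|\bW-\frac1n\bm1\bm1^\top\|<1$. For $\alpha\in(0,1/2]$, the agents can multiply in $K$ rounds by a matrix $\bM$ such that
\begin{equation}\label{eq:mixing}
\bM\bm1=\bM^\top\bm1=\bm1,\qquad\|\bM-\tfrac1n\bm1\bm1^\top\|\le\alpha .
\end{equation}
With $\bM=\bW^K$ this takes $K=O(\log(1/\alpha)/(1-\alpha_0))$. If $\bW$ is symmetric, a Chebyshev polynomial in $\bW$ gives $K=O(\log(1/\alpha)/\sqrt{1-\alpha_0})$; see \cite{SBB17}. When $\alpha<1/n$ all entries of $\bM$ are positive, so $D\le K$. In particular $D=O(\log n/\sqrt{1-\alpha_0})$ in the symmetric case.

\paragraph{Gaussian centers.}
Let $\nu$ be a nondegenerate Gaussian measure and $\cQ$ a convex set with $\nu(\cQ)>0$. A point $\bz$ is a \emph{center} of $(\nu,\cQ)$ if $\nu(\cQ\cap\mathcal H)\ge\nu(\cQ)/4$ for every closed halfspace $\mathcal H$ containing $\bz$. We use two classical facts. The first shows that the mean of $\nu$ conditioned on $\cQ$ is a center.

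\begin{fact}[Gr\"unbaum's inequality for log-concave densities; see \cite{LV07}]\label{fact:grunbaum}
Under a log-concave probability density on $\RR^d$, every closed halfspace that contains the mean has probability at least $1/e$.
\end{fact}

\begin{fact}[\v{S}id\'ak \cite{Sid67}]\label{fact:sidak}
If $(X_1,\dots,X_t)$ is a centered Gaussian vector and $c_1,\dots,c_t>0$, then $\Pr(|X_i|\le c_i\text{ for all }i)\ge\prod_i\Pr(|X_i|\le c_i)$.
\end{fact}

\section{\alg: Algorithm and Convergence}\label{sec:main}

\subsection{The DANE Step}

A \emph{surrogate} is a convex, twice differentiable function $h$ with bounded Hessian that is known to the leader. The main choice is $h=f_1$. We shall also use $h=\frac\sigma2\|\cdot\|^2$. Given a point $\by$, an estimate $\tg f(\by)$ of the global gradient and a matrix $\bP\succ\bm 0$, the leader computes
\begin{equation}\label{eq:dane}
\bu=\mathop{\mathrm{argmin}}_{\bxi\in\RR^d}\Big\{h(\bxi)-\ip{\nabla h(\by)-\tg f(\by)}{\bxi}+\tfrac12\|\bxi-\by\|_{\bP}^2\Big\}.
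\end{equation}
For $h=f_1$ and $\bP=\mu\bI$ this is the local step of DANE. Put $\psi=f-h$, $\bv=\bu-\by$, $\bg=\tg f(\bu)$ and $\bw=\bg+\bP\bv$. The optimality condition of \eqref{eq:dane} gives
\begin{equation}\label{eq:w}
\bw=\big(\tg f(\bu)-\nabla h(\bu)\big)-\big(\tg f(\by)-\nabla h(\by)\big).
\end{equation}
Thus $\bw$ estimates $\nabla\psi(\bu)-\nabla\psi(\by)$, the change in the gradient that the surrogate failed to predict. Earlier accelerated methods keep it harmless by taking $\mu$ of order $\beta$, which shortens the step in every direction.

\subsection{Algorithm Development}

We start instead from $\bP=\mu\bI$ with $\mu=\sigma T^2$, where the integer $T$ is a guess, up to a constant, of the number of iterations needed to halve the error. Algorithm~\ref{alg:main} treats the result of a DANE step in one of three ways.
\begin{itemize}
\item \emph{Descent.} If $\bg$ certifies that $\bu$ is noticeably better than the current point, we move to $\bu$.
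\item \emph{Dilation.} Otherwise, if $\bw$ is large compared with the step, it reveals a direction of heterogeneity, and we enlarge $\bP$ along it. After more than $T$ dilations the guess $T$ is doubled.
\item \emph{Cut.} In the remaining case we cut the polyhedron $\cQ$ through its center. Unless $\bu$ is already a good point, the optimum satisfies this cut with a large margin.
\end{itemize}

\begin{algorithm}[t]
\caption{\alg{} (run by the leader)}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{input:} starting point $\bx^{(0)}$, radius $R_0$, strong convexity $\sigma$, accuracy $\varepsilon$, surrogate $h$.
\STATE \textbf{initialization:} $\bx=\bx^{(0)}$, $R=R_0$, $T=1$, $\bP=\sigma\bI$, $r=0$.
\WHILE{$R>\varepsilon R_0/2$}
\STATE\label{line:epoch} Start an epoch: $\bc=\bx$, $\delta=\sigma R^2/(16T)$, $\nu=\mathcal N(\bc,(\delta/\sigma)\bI)$, $\cQ=\RR^d$.
\FOR{$46T$ iterations}
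\STATE Let $\bz$ be a center of $(\nu,\cQ)$, and set $\by=(1-1/T)\bx+\bz/T$.
\STATE Query $\tg f(\by)$, compute $\bu$ by \eqref{eq:dane}, and query $\bg=\tg f(\bu)$. Set $\bv=\bu-\by$ and $\bw=\bg+\bP\bv$.
\IF{$\ip{\bg}{\bx-\bu}\ge\delta$}
\STATE \emph{Descent:} $\bx\leftarrow\bu$.
\ELSIF{$\|\bw\|_{\bP^{-1}}^2>\|\bv\|_{\bP}^2+\delta$}
\STATE \emph{Dilation:} $\bP\leftarrow\bP+\bw\bw^\top/\|\bw\|_{\bP^{-1}}^2$ and $r\leftarrow r+1$.
\STATE If $r>T$, set $T\leftarrow2T$, then $\bP\leftarrow\sigma T^2\bI$ and $r\leftarrow0$; abandon the epoch and go to line~\ref{line:epoch}.
\ELSE
\STATE \emph{Cut:} $\cQ\leftarrow\cQ\cap\{\bxi:\ip{\bg}{\bxi-\bz}\le0\}$.
\ENDIF
\ENDFOR
\STATE With $(\bu_i,\bg_i)$ ranging over the cuts of this epoch, find a probability vector $\bm\pi$ that minimizes
\begin{equation}\label{eq:certificate}
\sum_i\pi_i\ip{\bg_i}{\bu_i-\bc}+R\,\Big\|\sum_i\pi_i\bg_i\Big\|.
\end{equation}
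\STATE Set $\bx\leftarrow\sum_i\pi_i\bu_i$ and $R\leftarrow R/\sqrt2$.
\ENDWHILE
\STATE Distribute $\bx$ by making a last query at it.
\end{algorithmic}
\end{algorithm}

The network is used only to answer gradient queries. We consider two implementations.

\paragraph{Spanning tree.}
A breadth-first tree rooted at the leader is built once, in $O(D)$ rounds. A query point is sent down the tree and the gradients are summed on the way up. The answer is exact and takes at most $2D$ rounds.

\paragraph{Gossip with gradient tracking.}
Let $\bq^{(1)},\bq^{(2)},\dots$ be the query points and $\bq^{(0)}=\bx^{(0)}$. As in \texttt{Network-DANE}, agent $j$ keeps a parameter estimate $\bp_j$ and a gradient estimate $\bs_j$, initialized at $\bx^{(0)}$ and $\nabla f_j(\bx^{(0)})$. Stack them into $\bp,\bs\in\RR^{nd}$, and let $\nabla F(\bp)$ stack the vectors $\nabla f_j(\bp_j)$. Both are updated by dynamic average consensus \cite{ZM10}:
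\begin{equation}\label{eq:gossip}
\begin{aligned}
\bp^{(t)}&=(\bM\otimes\bI)\big(\bp^{(t-1)}+n\,\be_1\otimes(\bq^{(t)}-\bq^{(t-1)})\big),\\
\bs^{(t)}&=(\bM\otimes\bI)\big(\bs^{(t-1)}+\nabla F(\bp^{(t)})-\nabla F(\bp^{(t-1)})\big).
\end{aligned}
\end{equation}
The leader takes $\tg f(\bq^{(t)})=\bs_1^{(t)}$. A query takes $2K$ rounds.

\begin{remark}
The matrix $\bP$ is a multiple of the identity plus a matrix of rank at most $T$. The conditional mean of $\nu$ lies in $\bc+\mathrm{span}\{\bg_i\}$, so it is an integral in at most $46T$ dimensions, whatever $d$ is. The gap between $1/e$ and $1/4$ leaves room to estimate it by sampling, as in \cite{BV04}. We do not analyze the cost of this local computation, and we have not optimized constants.
\end{remark}

\subsection{Assumptions and Key Parameters}

\begin{assumption}[strongly convex loss]\label{ass:sc}
Each $f_j$ is twice differentiable, and $\sigma\bI\preceq\nabla^2f_j(\bx)\preceq L\bI$ for all $\bx$, where $\sigma>0$. We write $\kappa=L/\sigma$.
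\end{assumption}

The homogeneity parameter of \cite{LCCC20} is $\beta=\max_j\sup_{\bx}\|\nabla^2f_j(\bx)-\nabla^2f(\bx)\|$. We refine it into a sequence.

\begin{definition}[Heterogeneity widths]\label{def:width}
Let $\psi=f-h$. For $k\ge0$, the width $\omega_k$ is the smallest $\omega\ge0$ for which some subspace $E\subseteq\RR^d$ of dimension $\min\{k,d\}$ satisfies, for all $\bx,\by$,
\begin{equation}\label{eq:width}
\dist\big(\nabla\psi(\bx)-\nabla\psi(\by),E\big)^2\le\omega^2\|\bx-\by\|^2+\omega\,\big|\ip{\nabla\psi(\bx)-\nabla\psi(\by)}{\bx-\by}\big| .
\end{equation}
The effective dimension at scale $\lambda>0$ and the complexity parameter are
\[
d_\lambda=\sum_{k:\,\omega_k>\lambda}\log\frac{e\omega_k}{\lambda},
\qquad
\Gamma=\inf_{\lambda\ge\sigma}\Big\{\sqrt{\lambda/\sigma}+d_\lambda\Big\}.
\]
\end{definition}

The smallest $\omega$ exists because $\nabla\psi$ is Lipschitz and the subspaces of a given dimension form a compact set. The widths are nonincreasing and vanish for $k\ge d$, and $\Gamma\ge1$. The two terms on the right of \eqref{eq:width} give two ways to bound the widths.

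\begin{proposition}\label{prop:width}
\begin{enumerate}
\item[(a)] Let $\bPi$ project orthogonally onto a subspace of codimension $k$. Then $\omega_k\le\sup_{\bx}\|\bPi\nabla^2\psi(\bx)\|$. In particular, $\omega_0\le\beta$ when $h=f_1$.
\item[(b)] If $\bm 0\preceq\nabla^2\psi(\bx)\preceq\bB$ for all $\bx$, then $\omega_k\le\lambda_{k+1}(\bB)$ for $0\le k<d$.
\end{enumerate}
\end{proposition}

\paragraph{Metrics and convergence.}
All agents start from $\bx^{(0)}$, and the leader knows a number $R_0>0$ with
\begin{equation}\label{eq:R0}
\frac1n\sum_j\|\nabla f_j(\bx^{(0)})\|^2\le\sigma^2R_0^2 .
\end{equation}
On a tree, such a number can be computed in $O(D)$ rounds. By strong convexity, \eqref{eq:R0} implies $f(\bx^{(0)})-\fopt\le\sigma R_0^2/2$. For $\varepsilon\in(0,1/2]$, we say that \emph{$\varepsilon$-accuracy} is reached when every agent holds a point within $\varepsilon R_0$ of $\xopt$.

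\subsection{Theoretical Guarantees for Strongly Convex Losses}

Our main theorem is proved in Appendix~\ref{app:main}, and its corollaries in Appendix~\ref{app:cor}.

\begin{theorem}[\alg{} under strongly convex loss]\label{thm:main}
Let Assumption~\ref{ass:sc} hold and let $h$ be a surrogate. In each of the following cases, \alg{} reaches $\varepsilon$-accuracy in $O(\Gamma\log(1/\varepsilon))$ iterations.
\begin{enumerate}
\item[(a)] Queries are answered on a spanning tree. The number of rounds is then $O(D\,\Gamma\log(1/\varepsilon))$.
\item[(b)] Queries are answered by \eqref{eq:gossip} with $\alpha=10^{-5}/(n\kappa^3)$, and $\nabla^2h\preceq L\bI$. The number of rounds is then $O(K\,\Gamma\log(1/\varepsilon))$, which for symmetric $\bW$ is
\[
O\Big(\log(n\kappa)\cdot\frac{\Gamma\log(1/\varepsilon)}{\sqrt{1-\alpha_0}}\Big).
\]
\end{enumerate}
All hidden constants are absolute.
\end{theorem}

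The algorithm does not take $\beta$, the widths or the subspaces as input. The following bound therefore holds for all $k$ at once.

\begin{corollary}[Outlying directions]\label{cor:outliers}
For $h=f_1$,
\[
\Gamma\le\min_{k\ge0}\Big\{k\log\big(e(1+\beta/\sigma)\big)+\sqrt{1+\omega_k/\sigma}\Big\}\le\sqrt{1+\beta/\sigma}.
\]
\end{corollary}

The last expression is already at most the factors $1+\beta^2/\sigma^2$ and $\kappa(1+\beta/\sigma)$ of \cite[Theorems 2 and 4]{LCCC20}, up to a constant, and it equals the factor in \cite{KBB22}. To see what the minimum adds, let $f_j(\bx)=\phi_j(\bx)+\varphi_j(\bA\bx)$, where the $\phi_j$ have homogeneity parameter $\beta'$ and $\bA$ is a matrix with $k$ rows. The agents need not know this decomposition. Proposition~\ref{prop:width}(a) gives $\omega_k\le\beta'$, so differences among the $\varphi_j$ enter only through a logarithm.

Next consider generalized linear models with $m$ samples per agent,
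\begin{equation}\label{eq:glm}
f_j(\bx)=\frac1m\sum_{i\in\mathcal M_j}\ell_i(\ba_i^\top\bx)+\frac\sigma2\|\bx\|^2,
\qquad 0\le\ell_i''\le1,
\qquad\bar\kappa=\frac1{\sigma nm}\sum_{i}\|\ba_i\|^2 .
\end{equation}
Ridge regression and regularized logistic regression have this form.

\begin{corollary}[Decaying widths]\label{cor:decay}
If $\omega_k\le b(k+1)^{-a}$ for all $k$, where $a,b>0$, then $\Gamma\le(2+a)(1+b/\sigma)^{1/(2+a)}$. For the losses \eqref{eq:glm} and $h=\frac\sigma2\|\cdot\|^2$, one has $\Gamma\le3(1+\bar\kappa)^{1/3}$, however the data are partitioned.
\end{corollary}

If the features have norm at most one, then $\bar\kappa\le1/\sigma$, while $\beta$ can be of order one. The earlier bounds in Table~\ref{tab:summary} then scale at best as $\sigma^{-1/2}$, and ours scales as $\sigma^{-1/3}$. For very homogeneous data, Corollary~\ref{cor:outliers} may give the smaller bound. Running the algorithm with both surrogates in alternation attains the better of the two.

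\subsection{Extension to Nonsmooth Composite Optimization}

Let $\varrho$ be a proper closed convex function known to the leader. To minimize $f+\varrho$, add $\varrho(\bxi)$ to the objective in \eqref{eq:dane}, and define $\bw=\nabla\psi(\bu)-\nabla\psi(\by)$ and $\bg=\bw-\bP\bv$, still with $\psi=f-h$.

\begin{corollary}\label{cor:composite}
If $(f+\varrho)(\bx^{(0)})-\min(f+\varrho)\le\sigma R_0^2/2$, then Theorem~\ref{thm:main}(a) holds for this variant with the same $\Gamma$.
\end{corollary}

\section{Limits of Span Algorithms, and Going Beyond Them by Sketching}\label{sec:span}

We use a version of the model of \cite{AS15,SBB17}. In a \emph{span algorithm}, agent $j$ holds a subspace, initially $\{\bm0\}$. Between rounds it may enlarge the subspace finitely many times by vectors of the form
\[
\nabla f_j(\ba),\qquad\nabla^2f_j(\ba)\ba',\qquad
\mathop{\mathrm{argmin}}_{\bxi}\Big\{f_j(\bxi)+\ip{\ba}{\bxi}+\frac\mu2\|\bxi\|^2+\frac12\sum_i\ip{\ba_i}{\bxi}^2\Big\},
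\]
where $\mu\ge0$ and $\ba,\ba',\ba_i$ lie in the subspace. In a round it receives the entire subspaces of its neighbors. Started at $\bm0$, with conditional means as centers, \alg{} is a span algorithm for both of our surrogates. The next theorem is obtained by truncating the usual chain construction \cite{AS15,SBB17}.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $n\ge3$, $d\ge k\ge6$ and $\sigma>0$. On the path with $n$ agents there are quadratic losses of the form \eqref{eq:glm}, with $\bar\kappa\le k^3$, that have the following properties.
\begin{enumerate}
\item[(a)] For $h=f_1$ and for $h=\frac\sigma2\|\cdot\|^2$, the matrix $\nabla^2(f-h)$ has rank at most $k$ and norm at most $\sigma k^2$.
\item[(b)] Every span algorithm needs at least $nk/12$ rounds before some agent holds a point within $\|\xopt\|/17$ of $\xopt$.
\end{enumerate}
\end{theorem}

Fix any profile $b_0\ge b_1\ge\cdots$, let $k$ be the largest integer with $b_{k-1}\ge\sigma k^2$, and suppose that $k\ge6$. The instance of Theorem~\ref{thm:lower} has $\omega_i\le b_i$ for all $i$ and needs $\Omega(Dk)$ rounds. Conversely, every instance with $\omega_i\le b_i$ for all $i$ has $\Gamma=O(k\log(2+b_0/\sigma))$, as one sees by taking $\lambda=\sigma(k+1)^2$. So Theorem~\ref{thm:main}(a) is optimal among span algorithms on the path, up to logarithmic factors (including $\log(1/\varepsilon)$). In particular, span algorithms cannot improve the exponents in Corollary~\ref{cor:decay}.

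Li et al.\ \cite{LCCC20} ask whether leaving the span model can help in decentralized optimization. For quadratics with a decaying spectrum it does. Products of the global Hessian with random vectors do not depend on one another, so they can be pipelined through the network. The leader can use them to correct its surrogate, by the randomized range finder of \cite{HMT11}.

\begin{algorithm}[ht]
\caption{\alg{} with a sketched surrogate, for quadratic losses}\label{alg:sketch}
\begin{algorithmic}[1]
\STATE \textbf{input:} a quadratic surrogate $h$, an integer $k\ge2$ and an odd integer $q\ge1$. Write $\bA=\nabla^2f-\nabla^2h$.
\STATE Draw a standard Gaussian matrix $\bm\Omega\in\RR^{d\times2k}$, and compute an orthonormal basis $\bm U$ of the range of $\bA^q\bm\Omega$. If $2k>d$, take $\bm U=\bI$ instead.
\STATE Compute $\bA\bm U$. With $\bPi=\bm U\bm U^\top$, form $\widehat\bH=\nabla^2h+\bPi\bA+\bA\bPi-\bPi\bA\bPi$.
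\STATE Run Algorithm~\ref{alg:main} on the tree with the surrogate $\frac12\bx^\top\widehat\bH_+\bx$, where $\widehat\bH_+$ is the positive part of $\widehat\bH$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Quadratic loss]\label{thm:sketch}
Let the losses be quadratic and satisfy Assumption~\ref{ass:sc}. Let $\varsigma_1\ge\varsigma_2\ge\cdots$ be the singular values of $\bA$, with $\varsigma_i=0$ for $i>d$. For a suitable $q=O(\log(2d))$, Algorithm~\ref{alg:sketch} reaches $\varepsilon$-accuracy in an expected number of rounds
\[
O\Big((D+k)\log(2d)+D\sqrt{1+\varsigma_{k+1}/\sigma}\,\log(1/\varepsilon)\Big).
\]
If $\varsigma_i\le b\,i^{-a}$ for all $i$, then for suitable $q$ and $k$ the expected number of rounds is
\[
O\Big(D\log(1/\varepsilon)+\big(D^2(b/\sigma)\log^2(1/\varepsilon)\big)^{1/(2+a)}\Big),
\]
with a constant that depends only on $a$. For quadratic losses of the form \eqref{eq:glm} and $h=\frac\sigma2\|\cdot\|^2$, this holds with $a=1$ and $b/\sigma=\bar\kappa$.
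\end{theorem}

Thus, for quadratic losses \eqref{eq:glm} on a path with $\bar\kappa\ge D$, about $D^{2/3}\bar\kappa^{1/3}$ rounds suffice in every dimension, whereas span algorithms need order $D\bar\kappa^{1/3}$. Theorems~\ref{thm:lower} and \ref{thm:sketch} are proved in Appendix~\ref{app:span}.

\section{Conclusions}

Directions in which the agents differ strongly can be paid for additively, even when the losses are not quadratic and the directions are unknown. This yields iteration bounds that are never worse than $\sqrt{1+\beta/\sigma}$, up to a constant, and are polynomially better for standard models. It remains open whether the same rate is attainable by a symmetric algorithm without a leader, whether the Gaussian center can be replaced by a cheaper update, and whether pipelining helps for non-quadratic losses.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

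Throughout the appendix, $\mu=\sigma T^2$. We call the answer to a query at $\bq$ \emph{accurate} if
\begin{equation}\label{eq:eta}
\|\tg f(\bq)-\nabla f(\bq)\|\le\eta:=\frac{\sqrt{\sigma\delta}}{20}=\frac{\sigma R}{80\sqrt T},
\end{equation}
for the current values of $R$ and $T$. A dilation adds to $\bP$ a matrix $\ba\ba^\top$ with $\ba^\top\bP^{-1}\ba=1$, so it doubles the determinant. Hence, at all times,
\begin{equation}\label{eq:det}
\bP\succeq\mu\bI,\qquad\det(\bP/\mu)=2^r .
\end{equation}
The proof rests on three lemmas, established in Appendices~\ref{app:epoch}, \ref{app:dilation} and \ref{app:gossip}. The first shows that a completed epoch halves the error bound, whatever the value of $T$.

\begin{lemma}\label{lem:epoch}
Suppose that an epoch starts with $f(\bx)-\fopt\le\sigma R^2/2$. As long as all answers received so far are accurate, the following hold.
\begin{enumerate}
\item[(a)] The inequality $f(\bx)-\fopt\le\sigma R^2/2$ persists during the loop.
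\item[(b)] The next query point of the epoch lies within $9\kappa R$ of $\xopt$.
\item[(c)] If the epoch is completed, then it contains a cut, and $f(\sum_i\pi_i\bu_i)-\fopt\le\sigma R^2/4$.
\end{enumerate}
\end{lemma}

The second shows that $T$ stops growing.

\begin{lemma}\label{lem:dilation}
Let $\lambda>0$. As long as all answers received so far are accurate, $\mu\ge16\lambda$ implies $r\le80d_\lambda$. Consequently $T\le160\,\Gamma$.
\end{lemma}

The third handles gossip.

\begin{lemma}\label{lem:gossip}
In the setting of Theorem~\ref{thm:main}(b), all answers are accurate. After each query at a point $\bq$, every agent has $\|\bp_j-\bq\|\le R$.
\end{lemma}

On a tree all answers are exact, so they are accurate in both cases of the theorem. By \eqref{eq:R0} and Lemma~\ref{lem:epoch}(a,c), the inequality $f(\bx)-\fopt\le\sigma R^2/2$ holds at the start of each epoch and at termination. Strong convexity then gives $\|\bx-\xopt\|\le R$ at termination. After the last query every agent holds a point within $R$ of $\bx$, and hence within $2R\le\varepsilon R_0$ of $\xopt$.

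By Lemma~\ref{lem:dilation}, an epoch has at most $46\cdot160\,\Gamma$ iterations. There are $\lceil2\log_2(2/\varepsilon)\rceil$ completed epochs. Each abandoned epoch doubles $T$, so all abandoned epochs together have at most $46\cdot160\,\Gamma$ iterations. The total is $O(\Gamma\log(1/\varepsilon))$. An iteration makes two queries, and a query takes at most $2D$ or $2K$ rounds. \qed

\section{Proofs of Proposition~\ref{prop:width} and the Corollaries}\label{app:cor}

\paragraph{Proposition~\ref{prop:width}.}
Let $\bv=\bx-\by$ and $\bH=\int_0^1\nabla^2\psi(\by+t\bv)\,\mathrm dt$, so that $\nabla\psi(\bx)-\nabla\psi(\by)=\bH\bv$. For (a), take $E=\ker\bPi$. Then $\dist(\bH\bv,E)=\|\bPi\bH\bv\|\le\sup_{\bxi}\|\bPi\nabla^2\psi(\bxi)\|\,\|\bv\|$. For (b), let $E$ be spanned by $k$ leading eigenvectors of $\bB$, and let $\bPi$ project onto $E^\perp$. Since $\bm 0\preceq\bH\preceq\bB$,
\[
\|\bPi\bH\bv\|^2\le\|\bPi\bH\bPi\|\,\|\bH^{1/2}\bv\|^2\le\lambda_{k+1}(\bB)\ip{\bH\bv}{\bv}.
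\]

\paragraph{Corollary~\ref{cor:outliers}.}
Take $\lambda=\sigma+\omega_k$. At most $k$ widths exceed $\lambda$, and each is at most $\beta$. The second inequality is the case $k=0$.

\paragraph{Corollary~\ref{cor:decay}.}
Replacing $b$ by $b+\sigma$, it suffices to show $\Gamma\le(2+a)X$ when $b\ge\sigma$, where $X=(b/\sigma)^{1/(2+a)}$. Take $\lambda=\sigma X^2$, so that $b/\lambda=X^a$ and $\omega_{j-1}/\lambda\le(X/j)^a$. Then
\[
d_\lambda\le\sum_{1\le j\le X}\Big(1+a\log\frac Xj\Big)\le X+a\int_0^X\log\frac Xt\,\mathrm dt=(1+a)X,
\]
and $\sqrt{\lambda/\sigma}=X$. For \eqref{eq:glm} we have $\bm 0\preceq\nabla^2\psi\preceq\bB:=\frac1{nm}\sum_i\ba_i\ba_i^\top$. Since $\operatorname{tr}\bB=\sigma\bar\kappa$, Proposition~\ref{prop:width}(b) gives $\omega_k\le\sigma\bar\kappa/(k+1)$.

\paragraph{Corollary~\ref{cor:composite}.}
The optimality condition of the modified subproblem says that $\bg\in\partial(f+\varrho)(\bu)$. So inequality \eqref{eq:subgradient} below holds for $f+\varrho$. The proof of Lemma~\ref{lem:epoch}(a,c) uses only that inequality, the strong convexity of the objective, and the identity $\bw=\bg+\bP\bv$. The proof of Lemma~\ref{lem:dilation} is unchanged. Nothing else is needed on a tree. \qed

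\section{Proofs of Theorem~\ref{thm:lower} and Theorem~\ref{thm:sketch}}\label{app:span}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Step 1: the instance.}
Let $S$ and $S'$ be the first and the last $\lfloor n/3\rfloor$ agents. Their distance is at least $n/3$, and $\phi:=\lfloor n/3\rfloor/n\in[1/5,1/3]$. With $b=\sigma k^2$, set
\[
f_j(\bx)=\frac\sigma2\|\bx\|^2+
\begin{cases}
\frac b4\sum_{1\le i<k,\ i\text{ odd}}(x_i-x_{i+1})^2-x_1,&j\in S,\\
\frac b4\sum_{1\le i<k,\ i\text{ even}}(x_i-x_{i+1})^2,&j\in S',\\
0,&\text{otherwise}.
\end{cases}
\]
Each matrix $\nabla^2f_j-\sigma\bI$ is supported on the first $k$ coordinates and lies between $\bm 0$ and $b\bI$. This proves (a).

To write the losses in the form \eqref{eq:glm}, take $m=k$. Each square corresponds to the feature $\sqrt{mb/2}\,(\be_i-\be_{i+1})$ with $\ell(t)=t^2/2$. The linear term corresponds to the feature $\sqrt\sigma\,\be_1$ with a linear $\ell$. All other features are zero. Then $\sigma\bar\kappa\le\phi b(k-1)+\sigma\le\sigma k^3$.

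\paragraph{Step 2: the optimum.}
The average loss is $f(\bx)=\frac\sigma2\|\bx\|^2+\frac{\phi b}4\sum_{i<k}(x_i-x_{i+1})^2-\phi x_1$. Define $\vartheta>0$ by $\cosh\vartheta=1+\sigma/(\phi b)$, so that $\vartheta^2\le10/k^2$. The optimality conditions are solved by
\[
x_i^{\mathsf{opt}}=C\cosh\big((k-i+\tfrac12)\vartheta\big)\quad(i\le k),\qquad x_i^{\mathsf{opt}}=0\quad(i>k),
\]
where $C>0$ is fixed by the condition for $i=1$. Since $\cosh\sqrt{10}<12$, the first $k$ coordinates are within a factor $12$ of one another. Let $V_i=\mathrm{span}\{\be_1,\dots,\be_i\}$. Every point of $V_{\lfloor k/2\rfloor}$ is therefore at distance at least $\|\xopt\|/(12\sqrt2)>\|\xopt\|/17$ from $\xopt$.

\paragraph{Step 3: propagation.}
If $V_i$ is invariant under $\nabla^2f_j$ and contains $\nabla f_j(\bm0)$, then no local operation of agent $j$ leads out of $V_i$. This is the case for $j\in S$ when $i$ is even, for $j\in S'$ when $i$ is odd, and for the other agents always.

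Let $t_i$ be the least number of rounds after which some agent holds a vector outside $V_i$. Let $i\ge2$ be even. Vectors outside $V_{i-1}$ can originate only in $S$, so the agents of $S'$ stay inside $V_{i-1}$ while fewer than $t_{i-1}+n/3$ rounds have passed. Vectors outside $V_i$ can originate only in $S'$. Hence $t_i\ge t_{i-1}+n/3$. For odd $i\ge3$ the same holds with $S$ and $S'$ exchanged. It follows that
\[
t_{\lfloor k/2\rfloor}\ge(\lfloor k/2\rfloor-1)\,n/3\ge(k-3)n/6\ge nk/12 .
\]
Together with Step 2, this proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:sketch}}

The leader can multiply $\bA$ by $2k$ vectors in $O(D+k)$ rounds. It sends them down the tree one per round, and the sums of the local Hessian-vector products return one per round. Forming $\widehat\bH$ takes $q+1$ such products, that is, $O(q(D+k))$ rounds.

Let $Z=\|(\bI-\bPi)\bA\|$, which is zero if $2k>d$. We use \cite[Corollary 10.10]{HMT11}. For a symmetric matrix $\bA$, an odd $q$, and a Gaussian test matrix with $k+p\le d$ columns, where $k,p\ge2$, it states that
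\[
\EE Z\le\bigg[\Big(1+\sqrt{\frac k{p-1}}\Big)\varsigma_{k+1}^q+\frac{e\sqrt{k+p}}p\Big(\sum_{i>k}\varsigma_i^{2q}\Big)^{1/2}\bigg]^{1/q}.
\]
With $p=k$ this gives
\begin{equation}\label{eq:hmt}
\EE Z\le\bigg[3\varsigma_{k+1}^q+\frac4{\sqrt k}\Big(\sum_{i>k}\varsigma_i^{2q}\Big)^{1/2}\bigg]^{1/q}.
\end{equation}

We have $\nabla^2f-\widehat\bH=(\bI-\bPi)\bA(\bI-\bPi)$, which has norm at most $Z$. Since $\nabla^2f\succeq\bm 0$, it follows that $\widehat\bH\succeq-Z\bI$ and $\|\nabla^2f-\widehat\bH_+\|\le2Z$. The new surrogate thus has $\omega_0\le2Z$ and $\Gamma\le\sqrt{1+2Z/\sigma}$. By Theorem~\ref{thm:main}(a) and Jensen's inequality, the expected number of rounds is
\[
O\Big(q(D+k)+D\sqrt{1+\EE Z/\sigma}\,\log(1/\varepsilon)\Big).
\]

For the first claim, take the least odd $q\ge\log(7\sqrt d)$. Then \eqref{eq:hmt} gives $\EE Z\le e\,\varsigma_{k+1}$. For the second, take the least odd $q\ge1/a$. Then $\sum_{i>k}i^{-2aq}\le k^{1-2aq}$, so $\EE Z\le7bk^{-a}$, and we choose
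\[
k=\max\Big\{2,\Big\lceil\big(D^2(b/\sigma)\log^2(1/\varepsilon)\big)^{1/(2+a)}\Big\rceil\Big\}.
\]
For \eqref{eq:glm}, the matrix $\bA$ is positive semidefinite with trace at most $\sigma\bar\kappa$, so $\varsigma_i\le\sigma\bar\kappa/i$. \qed

\section{Proof of Lemma~\ref{lem:epoch}}\label{app:epoch}

Recall that $\sigma R^2/2=8T\delta$. Write $s^2=\delta/\sigma$ for the variance of $\nu$ in each coordinate, so that $R^2/(2s^2)=8T$. By the definition of a center, every cut keeps at least $1/4$ of the measure of $\cQ$. In particular $\nu(\cQ)$ stays positive. A cut with $\bg\ne\bm0$ keeps at most $3/4$ of the measure.

\subsection{Descent steps}

By strong convexity and \eqref{eq:eta}, every $\bxi\in\RR^d$ satisfies
\begin{equation}\label{eq:subgradient}
f(\bxi)\ge f(\bu)+\ip{\bg}{\bxi-\bu}-\eta\|\bxi-\bu\|+\frac\sigma2\|\bxi-\bu\|^2\ge f(\bu)+\ip{\bg}{\bxi-\bu}-\frac\delta{800}.
\end{equation}
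Taking $\bxi=\bx$ shows that a descent lowers $f(\bx)$ by at least $\frac{799}{800}\delta$. The other steps leave $\bx$ unchanged. This proves (a), and shows that an epoch has at most $9T$ descents. By strong convexity, (a) also gives $\|\bx-\xopt\|\le R$ and $\|\bc-\xopt\|\le R$.

\subsection{Location of the queries}

Suppose that $\bz\ne\bc$. Fewer than $46T$ cuts precede the choice of $\bz$, so the halfspace $\{\bxi:\ip{\bxi-\bz}{\bz-\bc}\ge0\}$ has $\nu$-measure at least $4^{-46T}\ge e^{-64T}$. By the Gaussian tail bound, its measure is at most $\exp(-8T\|\bz-\bc\|^2/R^2)$. Hence $\|\bz-\bc\|\le\sqrt8R$. So $\bz$, and with it $\by$, lies within $4R$ of $\xopt$.

The optimality condition of \eqref{eq:dane} is $\nabla h(\bu)-\nabla h(\by)+\tg f(\by)+\bP\bv=\bm0$. Taking the inner product with $\bv$ and using the convexity of $h$ gives $\sigma\|\bv\|^2\le\|\bv\|_{\bP}^2\le\|\tg f(\by)\|\,\|\bv\|$. Therefore $\|\bv\|\le(4LR+\eta)/\sigma\le5\kappa R$, and $\|\bu-\xopt\|\le9\kappa R$. This proves (b).

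\subsection{Counting the cuts}

A completed epoch has at most $T$ dilations and at most $9T$ descents, so it has $t\ge36T$ cuts. Let $\bu_i,\bg_i,\bz_i$ be the vectors of the $i$th cut. We claim that
\begin{equation}\label{eq:claim}
\min_{1\le i\le t}\ip{\bg_i}{\bu_i-\bxi}\le\tfrac72T\delta\qquad\text{whenever }\|\bxi-\bc\|\le R .
\end{equation}
Suppose that some $\bxi$ in this ball violates \eqref{eq:claim}. Then all $\bg_i$ are nonzero, so the final polyhedron satisfies
\begin{equation}\label{eq:upper}
\nu(\cQ)\le(3/4)^t .
\end{equation}

\paragraph{Step 1: every cut has a margin at $\bxi$.}
Consider one cut. The dilation test failed, and $\|\bw\|_{\bP^{-1}}^2=\|\bg\|_{\bP^{-1}}^2+2\ip{\bg}{\bv}+\|\bv\|_{\bP}^2$. Hence
\[
-\ip{\bg}{\bv}\ge\tfrac12\|\bg\|_{\bP^{-1}}^2-\tfrac12\delta .
\]
The descent test also failed, so $\ip{\bg}{\bu-\bx}>-\delta$. The definition of $\by$ gives
\[
\tfrac1T(\bz-\bxi)=-\bv+\big(1-\tfrac1T\big)(\bu-\bx)+\tfrac1T(\bu-\bxi).
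\]
Taking the inner product with $\bg$, we obtain
\[
\tfrac1T\ip{\bg}{\bz-\bxi}\ge\tfrac12\|\bg\|_{\bP^{-1}}^2-\tfrac12\delta-\delta+\tfrac72\delta=\tfrac12\|\bg\|_{\bP^{-1}}^2+2\delta\ge2\sqrt\delta\,\|\bg\|_{\bP^{-1}} .
\]
Let $\bar\bP$ be the metric at the end of the epoch. The metric only grows during an epoch, so
\[
\ip{\bg_i}{\bz_i-\bxi}\ge2T\sqrt\delta\,\|\bg_i\|_{\bar\bP^{-1}}\qquad(1\le i\le t).
\]
Consequently $\cQ\supseteq\bxi+\mathcal S$, where $\mathcal S$ is the symmetric set
\[
\mathcal S=\big\{\bzeta:|\ip{\bg_i}{\bzeta}|\le2T\sqrt\delta\,\|\bg_i\|_{\bar\bP^{-1}}\text{ for }1\le i\le t\big\}.
\]

\paragraph{Step 2: the set $\bxi+\mathcal S$ has large measure.}
Let $\varphi$ be the density of $\mathcal N(\bm0,s^2\bI)$. Since $\mathcal S=-\mathcal S$,
\[
\nu(\bxi+\mathcal S)=e^{-\|\bxi-\bc\|^2/(2s^2)}\int_{\mathcal S}\cosh\Big(\frac{\ip{\bzeta}{\bxi-\bc}}{s^2}\Big)\varphi(\bzeta)\,\mathrm d\bzeta\ge e^{-8T}\int_{\mathcal S}\varphi .
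\]
Let $\bar\varphi$ be the density of $\mathcal N(\bm0,s^2\mu\bar\bP^{-1})$. By \eqref{eq:det} and $r\le T$, we have pointwise
\[
\bar\varphi(\bzeta)=\frac{\det(\bar\bP/\mu)^{1/2}}{(2\pi s^2)^{d/2}}\exp\Big(-\frac{\bzeta^\top\bar\bP\bzeta}{2\mu s^2}\Big)\le2^{T/2}\varphi(\bzeta).
\]
Under $\bar\varphi$, the variable $\ip{\bg_i}{\bzeta}$ is a centered Gaussian with standard deviation $s\sqrt\mu\,\|\bg_i\|_{\bar\bP^{-1}}=T\sqrt\delta\,\|\bg_i\|_{\bar\bP^{-1}}$. Each constraint of $\mathcal S$ allows two standard deviations, so it holds with probability at least $0.95$. Fact~\ref{fact:sidak} gives $\int_{\mathcal S}\bar\varphi\ge0.95^t$. Altogether,
\begin{equation}\label{eq:lower}
\nu(\cQ)\ge e^{-8T}\,2^{-T/2}\,0.95^t .
\end{equation}

Comparing \eqref{eq:upper} with \eqref{eq:lower} yields $t\log(19/15)\le(8+\frac12\log2)T<8.35\,T$. But $t\log(19/15)\ge36\cdot0.236\,T>8.49\,T$. This contradiction proves \eqref{eq:claim}.

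\subsection{The certificate}

The quantity \eqref{eq:certificate} equals $\max_{\|\bxi-\bc\|\le R}\sum_i\pi_i\ip{\bg_i}{\bu_i-\bxi}$. The sum is affine in each of $\bm\pi$ and $\bxi$, and both range over compact convex sets. By the minimax theorem and \eqref{eq:claim}, the minimum of \eqref{eq:certificate} is at most $\frac72T\delta$. Since $\|\xopt-\bc\|\le R$, convexity and \eqref{eq:subgradient} give
\[
f\Big(\sum_i\pi_i\bu_i\Big)-\fopt\le\sum_i\pi_i\ip{\bg_i}{\bu_i-\xopt}+\frac\delta{800}\le4T\delta=\frac{\sigma R^2}4 .
\]
This proves (c). \qed

\section{Proof of Lemma~\ref{lem:dilation}}\label{app:dilation}

Let $E_k$ be a subspace that attains $\omega_k$ in Definition~\ref{def:width}. We show that every dilation vector is close to every $E_k$. This limits the determinant of $\bP$, which doubles at each dilation.

\paragraph{Step 1: one dilation.}
Let $\rho=\|\bw\|_{\bP^{-1}}$ and $\ba=\bw/\rho$, with $\bP$ taken before the update. Let $\widehat\bw=\nabla\psi(\bu)-\nabla\psi(\by)$. The dilation test gives $\rho>\|\bv\|_{\bP}\ge\sqrt\mu\,\|\bv\|$ and $\rho>\sqrt\delta$. By \eqref{eq:w}, \eqref{eq:eta} and $\sigma\le\mu$,
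\[
\|\bw-\widehat\bw\|\le2\eta\le\frac{\sqrt\mu\,\rho}{10},
\qquad
|\ip{\widehat\bw}{\bv}|\le\rho\|\bv\|_{\bP}+\frac{\sqrt\mu\,\rho}{10}\|\bv\|\le2\rho^2 .
\]
Then \eqref{eq:width} gives $\dist(\widehat\bw,E_k)^2\le\rho^2(\omega_k^2/\mu+2\omega_k)$. Hence, for every $k\ge0$,
\begin{equation}\label{eq:close}
\frac{\dist(\ba,E_k)^2}\mu\le\epsilon_k:=2\Big(\frac{\omega_k}\mu\Big)^2+\frac{4\omega_k}\mu+\frac1{50}.
\end{equation}

\paragraph{Step 2: the eigenvalues of the metric.}
The matrix $\bP/\mu-\bI$ is the sum of $\ba\ba^\top/\mu$ over the $r$ dilations made with the current value of $T$. Let $\tau_1\ge\dots\ge\tau_d\ge0$ be its eigenvalues. Its trace on $E_k$ is at most $\tau_1+\dots+\tau_k$, and by \eqref{eq:close} its trace on $E_k^\perp$ is at most $r\epsilon_k$. Thus
\begin{equation}\label{eq:tail}
\sum_{i>k}\tau_i\le r\epsilon_k\qquad(0\le k\le d).
\end{equation}
With $k=\lfloor i/2\rfloor$, the sum has at least $i/2$ terms that are no smaller than $\tau_i$. Therefore $\tau_i\le(2r/i)\,\epsilon_{\lfloor i/2\rfloor}$.

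\paragraph{Step 3: the determinant.}
Let $\ell$ be the number of widths that exceed $\lambda$, so that $\ell\le\min\{d,d_\lambda\}$ and $\omega_\ell\le\lambda$. Since $\mu\ge16\lambda$,
\[
\epsilon_\ell\le0.3,\qquad1+\epsilon_k\le2(1+\omega_k/\mu)^2\le(e\omega_k/\lambda)^2\quad(k<\ell).
\]
For $1\le i\le\ell$, the inequalities $1+xy\le(1+x)(1+y)$ and $\log(1+x)\le\sqrt x$ give
\[
\log(1+\tau_i)\le\sqrt{2r/i}+2\log\big(e\omega_{\lfloor i/2\rfloor}/\lambda\big).
\]
Here $\lfloor i/2\rfloor<\ell$, and each value of $\lfloor i/2\rfloor$ occurs at most twice. For $i>\ell$ we use $\log(1+\tau_i)\le\tau_i$ and \eqref{eq:tail}. By \eqref{eq:det},
\[
r\log2=\sum_i\log(1+\tau_i)\le2\sqrt{2r\ell}+4d_\lambda+0.3r\le0.5r+14d_\lambda,
\]
where the last step uses $2\sqrt{2r\ell}\le0.2r+10\ell$. Since $\log2>0.69$, we conclude that $r\le80d_\lambda$.

\paragraph{Step 4: the bound on $T$.}
Suppose that $T\ge80(\sqrt{\lambda/\sigma}+d_\lambda)$ for some $\lambda\ge\sigma$. Then $\mu\ge16\lambda$ and $r\le80d_\lambda\le T$, so $T$ is never doubled again. Any value of $T$ that is doubled is therefore at most $80\Gamma$. The initial value is $1\le\Gamma$, so $T\le160\,\Gamma$ throughout. \qed

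\section{Proof of Lemma~\ref{lem:gossip}}\label{app:gossip}

Both $\nabla^2f$ and $\nabla^2h$ lie between $\bm 0$ and $L\bI$. Hence $\omega_0\le L$, and taking $\lambda=L$ gives $\Gamma\le\sqrt\kappa$.

By \eqref{eq:mixing}, mixing preserves averages. So the average of the $\bp_j^{(t)}$ is $\bq^{(t)}$, and the average of the $\bs_j^{(t)}$ is $\bar\bs^{(t)}=\frac1n\sum_j\nabla f_j(\bp_j^{(t)})$. Define the consensus errors
\[
X_t=\|\bp^{(t)}-\bm1\otimes\bq^{(t)}\|,\qquad Y_t=\|\bs^{(t)}-\bm1\otimes\bar\bs^{(t)}\|.
\]
Let $R_t$ be the value of $R$ at the $t$th query, so that $R_{t-1}\le\sqrt2R_t$. We prove by induction that the first $t$ answers are accurate, that $X_t\le R_t$, and that $Y_t\le nLR_t$. For $t=0$ we have $X_0=0$, and $Y_0\le\sqrt n\,\sigma R_0$ by \eqref{eq:R0}.

Assume the claim for $t-1$. Lemma~\ref{lem:epoch} gives $\|\bq^{(i)}-\xopt\|\le9\kappa R_i$ for all $i\le t$. This includes $\bq^{(0)}$ and the last query of the algorithm, each of which lies within $R_i$ of $\xopt$. Hence $\|\bq^{(t)}-\bq^{(t-1)}\|\le22\kappa R_t$. By \eqref{eq:mixing} and \eqref{eq:gossip},
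\[
X_t\le\alpha\big(X_{t-1}+22n\kappa R_t\big)\le24\alpha n\kappa R_t\le R_t .
\]
It follows that $\|\bp^{(t)}-\bp^{(t-1)}\|\le X_t+X_{t-1}+22\sqrt n\,\kappa R_t\le25n\kappa R_t$, and so
\[
Y_t\le\alpha\big(Y_{t-1}+25n\kappa LR_t\big)\le27\alpha n\kappa LR_t\le nLR_t .
\]
Finally, since $\alpha=10^{-5}/(n\kappa^3)$,
\[
\|\bs_1^{(t)}-\nabla f(\bq^{(t)})\|\le Y_t+LX_t\le51\alpha n\kappa LR_t\le\frac{\sigma R_t}{1900\,\kappa}.
\]
Lemma~\ref{lem:dilation} gives $T\le160\sqrt\kappa$, so $80\sqrt T\le1012\,\kappa$. The $t$th answer therefore satisfies \eqref{eq:eta}, which completes the induction. \qed

\end{document}
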